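# Completely Bounded Quasi-Norms and Quantum Circuit Complexity, with Applications to Area Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum Wasserstein distance of order 1 bounds circuit complexity from below, but it never exceeds the number of qubits. We show that it becomes polynomially equivalent to circuit complexity when the trace norm in its definition is replaced by the completely bounded Schatten-$p$ quasi-norm, for any fixed $0<p<1$. The equivalence holds for pure states, isometries and unitaries and is independent of the number of qubits. It allows ancillas on both sides and compares smoothed quantities at quadratically related accuracies.

As an application we locate the Rényi index below which an area law forces a unitary to have a small circuit. Suppose that a unitary on a chain of $N$ qubits creates at most $E$ bits of Rényi-$\alpha$ entanglement across each cut, from all inputs that are product across that cut and may include local reference systems. For fixed $\alpha<\frac13$ it can be implemented to operator norm error $\delta$ with $\mathrm{poly}(N,2^E,1/\delta)$ gates. For every $\alpha>\frac13$ there are unitaries with $E=O(1)$ that require $2^{\Omega(N)}$ gates. The value $\alpha=\frac13$ is left open. For diagonal unitaries the polynomial bound holds exactly when $\alpha<\frac12$. Circuits are non-uniform and consist of arbitrary two-qubit gates.

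## 1 Introduction

De Palma, Marvian, Trevisan and Lloyd [6] extended the Hamming distance to states of $N$ qubits by setting

$$\|\rho-\sigma\|_{W_1}=\frac12\min\Big\{\sum_{k=1}^N\|Z_k\|_1\ :\ \rho-\sigma=\sum_{k=1}^NZ_k,\quad \operatorname{tr}_kZ_k=0\Big\}.\tag{1}$$

A two-qubit gate moves a state by $O(1)$ in this distance, so (1) gives lower bounds on circuit complexity [1, 14]. However, the distance is at most $N$, whereas complexity can be exponential [2, Section 7.4.4]. Li, Bu, Koh, Jaffe and Lloyd [14] asked whether a bound of Wasserstein type can reach deep circuits.

Entanglement gives another lower bound on complexity [8], and for states this bound has a well-known converse. Suppose that a state on a chain has Rényi-$\alpha$ entropy $O(\log N)$ across every cut, for some fixed $\alpha<1$. Then it is close to a matrix product state of polynomial bond dimension [17, 20], and hence has a circuit of polynomial size [16].

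For unitaries this argument breaks down. Applied to the Choi state, it gives a matrix product approximation only in the normalized Hilbert–Schmidt norm [7], which does not control worst-case inputs. Styliaris, Trivedi and Cirac [19] constructed circuits for exact matrix product unitaries, the case $\alpha=0$, with an exponent that depends on a conditioning number. For $\alpha>0$ the exact bond dimension may be exponential. Kim et al. [10] showed that limited entanglement generation at $\alpha=\frac12$ does not give low-rank approximations in operator norm, even across a single cut.

We approach both problems with the same tool. Kochanowski, Fawzi and Rouzé [11] extended Pisier's two-indexed Schatten norms to indices below 1 and used them to define completely bounded quasi-norms of arbitrary linear maps; see also [13] for completely positive maps. The applications in those works are multiplicativity and additivity theorems. At $p=1$ the completely bounded $p\to p$ norm is the diamond norm, whose operational meaning is well understood. This leads us to ask:

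> *What does the completely bounded quasi-norm measure for $p<1$ that the diamond norm does not?*

Our answer is that it measures auxiliary memory and, through (1), the number of gates.

### 1.1 Intuition from Pure States

Let $\psi,\psi'$ be unit vectors with $\psi'\psi'^*-\psi\psi^*=\sum_kZ_k$, where each $Z_k$ is Hermitian and $\operatorname{tr}_kZ_k=0$. Splitting $Z_k$ into positive and negative parts gives

$$\psi\psi^*+\sum_kZ_k^+=\psi'\psi'^*+\sum_kZ_k^-,\qquad \operatorname{tr}_kZ_k^-=\operatorname{tr}_kZ_k^+ .$$

Purify both sides with one auxiliary register. By the first identity, a unitary on the register alone exchanges $\psi$ and the $Z_k^+$ for $\psi'$ and the $Z_k^-$. By the second, a unitary on the register and qubit $k$ turns $Z_k^-$ back into $Z_k^+$. The $Z_k^+$ therefore catalyze the transition from $\psi$ to $\psi'$.

The trace norms of the $Z_k$ determine how often this step must be repeated to dispense with the catalyst. They say nothing about the dimension of the register, which is governed by the ranks of the $Z_k$. A bound on $\|Z_k\|_p$ with $p<1$ gives polynomial decay of the eigenvalue tails. Logarithmically many register qubits then suffice, and on so few qubits every unitary is cheap.

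### 1.2 Main Results

#### 1.2.1 Circuit Complexity via Quasi-Norms

Let $\mathcal H_N=(\mathbb C^2)^{\otimes N}$. For an isometry $V:\mathcal K\to\mathcal H_N$ write $V_m=V\otimes|0\rangle^{\otimes m}$ and $\operatorname{Ad}V(\rho)=V\rho V^*$.

For two isometries $V,V':\mathcal K\to\mathcal H_N$, let $\mathsf C_\delta(V,V')$ be the least number of two-qubit gates in a circuit $C$ on $N+m$ qubits, for any $m$, such that

$$\|CV_m-V'_m\|_\infty\le\delta .$$

Gates are arbitrary unitaries on arbitrary pairs of qubits. The complexity of a unitary is $\mathsf C_\delta(U)=\mathsf C_\delta(\mathbb 1,U)$. Taking $\mathcal K=\mathbb C$ gives the relative complexity of two pure states.

Below, $\|\cdot\|_{\mathrm{cb},p}$ is the completely bounded $p\to p$ quasi-norm of [11], recalled in Section 2.2.

**Definition 1 (Schatten-$p$ transport cost).** An *$\epsilon$-decomposition* of $(V,V')$ consists of an integer $m\ge0$ and linear maps $\Psi_1,\dots,\Psi_{N+m}:\mathcal B(\mathcal K)\to\mathcal B(\mathcal H_{N+m})$ such that

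$$\operatorname{tr}_k\circ\,\Psi_k=0\ \text{ for all }k,\qquad\Big\|\operatorname{Ad}V'_m-\operatorname{Ad}V_m-\sum_k\Psi_k\Big\|_\diamond\le\epsilon .$$

For $0<p\le1$ its *$p$-cost* is $\sum_k\|\Psi_k\|_{\mathrm{cb},p}^p$. We write $\mathsf W_p^\epsilon(V,V')$ for the infimum of the $p$-cost over all $\epsilon$-decompositions.

**Theorem 1.1.** *There is an absolute constant $c$ such that, for all $0<p<1$, $0<\delta\le1$ and all isometries $V,V':\mathcal K\to\mathcal H_N$,*

$$\frac1{18}\,\mathsf W_p^{2\delta}(V,V')\ \le\ \mathsf C_\delta(V,V')\ \le\ c\left(\frac{48\,W^{1/p}}{\delta^2}\right)^{\frac{3+2p}{1-p}},\qquad W=\max\big\{1,\mathsf W_p^{\delta^2/16}(V,V')\big\}.$$

No polynomial upper bound holds at $p=1$, and the exponent must grow like $\frac1{1-p}$ as $p\uparrow1$; see Remark 3.1.

The complexity geometries of Nielsen et al. [15] and Brown [5] are also polynomially equivalent to circuit complexity. They minimize over paths of unitaries, which are continuous versions of circuits. Definition 1 contains no path and no time ordering, and the maps $\Psi_k$ need not be positive or easy to implement. It can therefore be checked for a unitary of which one knows only entanglement properties.

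#### 1.2.2 An Area Law Threshold for Unitaries

For $1\le k<N$, the $k$-th cut separates $A=\{1,\dots,k\}$ from $B=\{k+1,\dots,N\}$. The *Rényi-$\alpha$ entangling power* of a unitary $U$ across this cut is

$$E^{(k)}_\alpha(U)=\sup_{\xi_{A'A},\ \eta_{B'B}}H_\alpha(A'A)_{U(\xi\otimes\eta)},$$

where $\xi,\eta$ are unit vectors and $A',B'$ are arbitrary reference systems. Put $E_\alpha(U)=\max_kE_\alpha^{(k)}(U)$. This quantity is non-increasing in $\alpha$.

**Theorem 1.2.** *There is an absolute constant $c$ for which the following holds.*

*(i) Let $0\le\alpha<\frac13$ and $0<\delta\le1$. Every unitary $U$ on $N\geq2$ qubits with $E_\alpha(U)\le E$ satisfies*

$$\mathsf C_\delta(U)\le\big(2N2^E/\delta\big)^{\frac{c}{1-3\alpha}} .$$

*This bound is achieved with at most $\frac c{1-3\alpha}\log(2N2^E/\delta)$ ancillas.*

*(ii) Let $\alpha>\frac13$. There are $K_\alpha<\infty$ and $c_\alpha>0$ such that, for every sufficiently large $N$, some unitary $U$ on $N$ qubits has $E_\alpha(U)\le K_\alpha$ and $\mathsf C_{1/2}(U)\ge2^{c_\alpha N}$.*

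For states every index $\alpha<1$ suffices, so passing to unitaries lowers the threshold to $\frac13$. The exponential dependence on $E$ is unavoidable, because every unitary on $n$ qubits has $E_\alpha\le n$. In the commutative case the threshold is different.

**Theorem 1.3.** *For unitaries that are diagonal in the computational basis, Theorem 1.2(i) holds for all $0\le\alpha<\frac12$, with $1-3\alpha$ replaced by $1-2\alpha$. On the other hand, for every sufficiently large $N$ there is a diagonal unitary on $N$ qubits with $E_{1/2}(U)\le2\log3$ and $\mathsf C_{1/2}(U)=\Omega(2^{N/2}/N)$.*

**Remark 1.1.** The catalytic step comes from quantum query complexity. Definition 1 is a noncommutative analogue of the adversary program for state conversion [12]. The passage from a feasible point to an algorithm in Proposition 3.2 follows Belovs and Yolcu [4] and Belovs, Jeffery and Yolcu [3], who call such a unitary a transducer. For Boolean functions, Jeffery [9] related the dimension of span programs to quantum space. What we add is the use of quasi-norms to control that dimension, the resulting characterization of gate complexity, and its application to entangling power.

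## 2 Preliminaries

### 2.1 Notation

All Hilbert spaces are finite dimensional, and logarithms are in base 2. The depolarizing map on qubit $k$ is

$$\mathcal D_k(X)=\tfrac12\mathbb 1_k\otimes\operatorname{tr}_kX=\tfrac14\sum_PPXP,$$

where $P$ runs over the four Pauli matrices on that qubit. We use two standard facts.

**(F1) Uniqueness of Stinespring representations** [21, Section 2.2]. If $x,y:\mathcal K\to\mathcal M\otimes\mathcal H$ satisfy $\operatorname{tr}_{\mathcal M}(x\rho x^*)=\operatorname{tr}_{\mathcal M}(y\rho y^*)$ for all $\rho$, then $y=(S\otimes\mathbb 1)x$ for a unitary $S$ on $\mathcal M$.

**(F2) Generic synthesis** [18]. Every unitary on $n$ qubits is a product of $O(4^n)$ two-qubit gates.

Our lower bounds use the usual counting argument, given in Appendix A.2.

**Lemma 2.1.** *Let $1\le n\le N$. Among any $2^{2^n}$ unitaries on $N$ qubits at pairwise operator norm distance $2$, one has $\mathsf C_{1/2}(U)=\Omega(2^n/N)$.*

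### 2.2 Completely Bounded Quasi-Norms

Let $0<p\le1$, and let $\Phi$ be a linear map between spaces of possibly rectangular matrices. Set

$$\|\Phi\|_{\mathrm{cb},p}=\sup_{d}\ \sup_{X\ne0}\frac{\|(\mathrm{id}_d\otimes\Phi)(X)\|_p}{\|X\|_p}.$$

This is the quasi-norm $\|\Phi\|_{\mathrm{cb},p\to p}$ of [11, Section 4.2], with the index $p$ on the reference system. For $p=1$ it is $\|\Phi\|_\diamond$.

Since $\|\cdot\|_p^p$ is subadditive, so is $\|\cdot\|_{\mathrm{cb},p}^p$. The quasi-norm is submultiplicative under composition, and hence under tensor products. The map $X\mapsto aXb^*$ has quasi-norm at most $\|a\|_\infty\|b\|_\infty$. In particular $\|\mathcal D_k\|_{\mathrm{cb},p}^p\le4^{1-p}$.

By the singular value decomposition and subadditivity, the supremum may be restricted to $X=\xi\eta^*$ with unit vectors $\xi,\eta$. The *length* $\ell(\Phi)$ is the least number of terms in a representation $\Phi(X)=\sum_ia_iXb_i^*$. Rank-one inputs have outputs of rank at most $\ell(\Phi)$, so

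$$\|\Phi\|_\diamond\le\|\Phi\|_{\mathrm{cb},p}\le\ell(\Phi)^{\frac1p-1}\|\Phi\|_\diamond .\tag{2}$$

We call a family of operators $(a_i)$ a *column* if $\sum_ia_i^*a_i\le\mathbb 1$.

**Lemma 2.2 (Factorization).** *Let $0<p\le1$ and $\frac1s=\frac1p-1$.*

*(i) Suppose that*

$$\Phi(X)=\sum_it_i\,a_iXb_i^*\quad\text{with }t_i\ge0\text{ and columns }(a_i),(b_i).\tag{3}$$

*Then $\|\Phi\|_{\mathrm{cb},p}\le\|t\|_s$.*

*(ii) Every $\Phi$ has a representation (3) with $\ell(\Phi)$ terms and $\|t\|_s=\|\Phi\|_{\mathrm{cb},p}$. The $a_i$ and the $b_i$ may be taken in the spans of the corresponding operators of any given shortest representation.*

For $p=1$ this is the classical Haagerup–Paulsen–Wittstock factorization. For $p<1$, the quantity $\|\Phi\|_{\mathrm{cb},p}$ is the $(s,p)$ quasi-norm of the Choi matrix of $\Phi$, which lies exactly on the boundary $\frac1p-\frac1s=1$ of the range treated in [11]. The variational formula can be read off from the factorization lemma in [11, Section 4.3]. Appendix A.1 gives a direct proof, which also controls the number of terms.

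## 3 Transport Cost and Circuit Complexity

In this section we prove Theorem 1.1. We first bound the cost by the number of gates. We then build circuits from decompositions of small length, and finally reduce the general case to that one.

### 3.1 Basic Properties

**Proposition 3.1.** *For $0<p\le1$ and isometries $V,V':\mathcal K\to\mathcal H_N$,*

$$\mathsf W_p^{2\delta}(V,V')\le18\,\mathsf C_\delta(V,V')\qquad\text{and}\qquad\mathsf W^0_p(V,V')\le4N\,4^{(1-p)N}.$$

*Proof.* Let $C=g_n\cdots g_1$ be a circuit with $\|CV_m-V'_m\|_\infty\le\delta$. Then $\operatorname{Ad}(CV_m)$ is within $2\delta$ of $\operatorname{Ad}V'_m$ in diamond norm, and

$$\operatorname{Ad}(CV_m)-\operatorname{Ad}V_m=\sum_{i=1}^n\Delta_i,\qquad\Delta_i=(\operatorname{Ad}g_i-\mathrm{id})\circ\operatorname{Ad}(g_{i-1}\cdots g_1V_m).$$

We have $\|\Delta_i\|^p_{\mathrm{cb},p}\le2$. If $g_i$ acts on qubits $j$ and $k$, then $\operatorname{tr}_{jk}\circ\,\Delta_i=0$. Write

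$$\Delta_i=(\mathrm{id}-\mathcal D_j)\Delta_i+\mathcal D_j\Delta_i .$$

The first term is annihilated by $\operatorname{tr}_j$ and the second by $\operatorname{tr}_k$. Their costs are at most $10$ and $8$. Collecting the terms that belong to each qubit proves the first bound.

For the second, let $\Delta=\operatorname{Ad}V'-\operatorname{Ad}V$ and $\mathcal E_k=\mathcal D_1\cdots\mathcal D_k$, with $\mathcal E_0=\mathrm{id}$. The outputs of $\Delta$ are traceless, so $\mathcal E_N\Delta=0$. Hence the maps $\Psi_k=(\mathcal E_{k-1}-\mathcal E_k)\Delta$ sum to $\Delta$. They satisfy $\operatorname{tr}_k\circ\,\Psi_k=0$ and $\|\Psi_k\|^p_{\mathrm{cb},p}\le4\cdot4^{(1-p)N}$. ∎

**Remark 3.1.** By Lemma 2.1, some diagonal $\pm1$ matrix on $N$ qubits has $\mathsf C_{1/2}=\Omega(2^N/N)$. In view of the second bound above, an inequality $\mathsf C_{1/2}=O\big(\max\{1,\mathsf W_p^\epsilon\}^\theta\big)$ requires $p<1$ and $\theta\ge\frac1{2(1-p)}$.

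### 3.2 From Short Decompositions to Circuits

**Proposition 3.2.** *Let $V,V':\mathcal K\to\mathcal H_N$ be isometries, let $n,r,L\ge1$ be integers, and let $I\subseteq\{1,\dots,N\}$ have at most $n$ elements. Suppose that*

$$\operatorname{Ad}V'-\operatorname{Ad}V=\Psi_0+\sum_{k\in I}\Psi_k,$$

*where $\operatorname{tr}_k\circ\,\Psi_k=0$ for $k\in I$, and*

$$\|\Psi_0\|_\diamond\le\epsilon,\qquad\sum_{k\in I}\|\Psi_k\|_\diamond\le\kappa,\qquad\sum_{k\in I}\ell(\Psi_k)\le r .$$

*Then a circuit with $O(nL^3r^2)$ gates and $\log(Lr)+O(1)$ ancillas takes $V$ to $V'$ with error at most $2\sqrt{\epsilon+\kappa/L}$.*

*Proof.* **Step 1: polarization.** Note that $\ell(\Psi_0)\le r+2$. For $k\in I\cup\{0\}$, apply Lemma 2.2(ii) with $p=1$ to $\Psi_k$, and set

$$x_k=\sum_i\sqrt{t_i}\,|i\rangle\otimes a_i,\qquad y_k=\sum_i\sqrt{t_i}\,|i\rangle\otimes b_i .$$

These operators map $\mathcal K$ to $\mathcal M_k\otimes\mathcal H_N$, where $\dim\mathcal M_k=\ell(\Psi_k)$. They satisfy $\Psi_k(\rho)=\operatorname{tr}_{\mathcal M_k}(x_k\rho y_k^*)$, and their squared operator norms are at most $\|\Psi_k\|_\diamond$.

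The same norm bound holds for $f_k=\frac12(x_k+y_k)$ and $g_k=\frac12(x_k-y_k)$. Moreover,

$$\operatorname{tr}_{\mathcal M_k}\big(f_k\rho f_k^*-g_k\rho g_k^*\big)=\tfrac12\big(\Psi_k(\rho)+\Psi_k(\rho^*)^*\big).\tag{4}$$

The map $\operatorname{Ad}V'-\operatorname{Ad}V$ commutes with taking adjoints. Summing (4) over $k\in I\cup\{0\}$ therefore gives

$$V\rho V^*+\sum_k\operatorname{tr}_{\mathcal M_k}(f_k\rho f_k^*)=V'\rho V'^*+\sum_k\operatorname{tr}_{\mathcal M_k}(g_k\rho g_k^*).\tag{5}$$

For $k\in I$, applying $\operatorname{tr}_k$ to (4) gives

$$\operatorname{tr}_{\mathcal M_k}\operatorname{tr}_k(f_k\rho f_k^*)=\operatorname{tr}_{\mathcal M_k}\operatorname{tr}_k(g_k\rho g_k^*).\tag{6}$$

**Step 2: one catalytic step.** Put $\mathcal P=\mathbb C\oplus\mathcal M_0$ and $\mathcal M=\bigoplus_{k\in I}\mathcal M_k$. For operators on the common domain $\mathcal K$, write $x\oplus y$ for the map $\xi\mapsto x\xi\oplus y\xi$. Define

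$$u=V\oplus f_0,\qquad u'=V'\oplus g_0,\qquad f=\bigoplus_{k\in I}f_k,\qquad g=\bigoplus_{k\in I}g_k .$$

Thus $u,u'$ take values in $\mathcal P\otimes\mathcal H_N$, and $f,g$ take values in $\mathcal M\otimes\mathcal H_N$.

By (5) and (F1), there is a unitary $T$ on $\mathcal P\oplus\mathcal M$ with $T(u\oplus f)=u'\oplus g$. By (6) and (F1), for each $k\in I$ there is a unitary $S_k$ on $\mathcal M_k$ and qubit $k$ with $S_kg_k=f_k$. Extend $S_k$ by the identity on the other direct summands. Then $S=\big(\prod_{k\in I}S_k\big)T$ satisfies

$$S(u\oplus f)=u'\oplus f.\tag{7}$$

**Step 3: removing the catalyst.** Use the register $\mathcal R=\mathcal P^{\oplus L}\oplus\mathcal M$, whose dimension is at most $L(r+3)+r$. Let $S^{(j)}$ act as $S$ on the $j$-th copy of $\mathcal P$ together with $\mathcal M$, and as the identity on the other copies. By (7), the product $C_0=S^{(L)}\cdots S^{(1)}$ satisfies

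$$C_0\,(u^{\oplus L}\oplus f)=u'^{\oplus L}\oplus f .$$

Let $\omega\in\mathcal R$ be the unit vector with entry $L^{-1/2}$ in the summand $\mathbb C$ of each copy of $\mathcal P$. Then

$$\big\|L^{-1/2}(u^{\oplus L}\oplus f)-\omega\otimes V\big\|_\infty^2\le\|f_0\|_\infty^2+\frac1L\sum_{k\in I}\|f_k\|_\infty^2\le\epsilon+\frac\kappa L .$$

The same bound holds with $u',V',g_0$ in place of $u,V,f_0$. Hence

$$\|C_0(\omega\otimes V)-\omega\otimes V'\|_\infty\le2\sqrt{\epsilon+\kappa/L}.$$

Embed $\mathcal R$ in $\log(Lr)+O(1)$ ancillas. The circuit prepares $\omega$, applies $C_0$, and undoes the preparation. It consists of at most $L(n+1)+2$ unitaries, each acting on the ancillas and at most one further qubit. By (F2), each of them takes $O(L^2r^2)$ gates. ∎

### 3.3 Truncation

The assumption $p<1$ enters in the next proposition, which makes an arbitrary decomposition short.

**Proposition 3.3.** *Let $0<p<1$, $s=\frac p{1-p}$, $0<\epsilon\le1$ and $W\ge1$, and put $R=3W^{1/p}/\epsilon$. Suppose that $(V,V')$ has an $\epsilon$-decomposition with $m$ extra qubits and $p$-cost at most $W$. Then a circuit with $O(R^{3+5s})$ gates and $m+(1+2s)\log R+O(1)$ ancillas takes $V$ to $V'$ with error at most $4\sqrt\epsilon$. The implied constants are absolute.*

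*Proof.* Put $\kappa_k=\|\Psi_k\|_{\mathrm{cb},p}$ and $\kappa=W^{1/p}$, so that $\sum_k\kappa_k\le\kappa$. Let $n=\lceil R^s\rceil$, which ensures $3\kappa n^{-1/s}\le\epsilon$.

Let $I$ consist of the $n$ indices with largest $\kappa_k$, or of all indices if there are fewer than $n$. For $k\notin I$ we have $\kappa_k^p\le W/n$. By (2),

$$\sum_{k\notin I}\|\Psi_k\|_\diamond\le\sum_{k\notin I}\kappa_k^{1-p}\kappa_k^p\le(W/n)^{1/s}\,W=\kappa n^{-1/s}.$$

For $k\in I$, factor $\Psi_k$ by Lemma 2.2(ii), with $t_1\ge t_2\ge\cdots$ and $\|t\|_s=\kappa_k$. Let $\widehat\Psi_k$ be the sum of the first $n$ terms. Every omitted weight is at most $\kappa_kn^{-1/s}$. Lemma 2.2(i) with $p=1$ therefore gives

$$\|\widehat\Psi_k\|_\diamond\le\kappa_k,\qquad\|\Psi_k-\widehat\Psi_k\|_\diamond\le\kappa_kn^{-1/s}.$$

To restore the partial trace condition, set $\Psi_k'=(\mathrm{id}-\mathcal D_k)\widehat\Psi_k$. The map $\mathrm{id}-\mathcal D_k$ has length 4 and diamond norm at most 2, and it leaves $\Psi_k$ unchanged. Consequently

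$$\operatorname{tr}_k\circ\,\Psi'_k=0,\qquad\ell(\Psi'_k)\le4n,\qquad\|\Psi'_k\|_\diamond\le2\kappa_k,\qquad\|\Psi_k-\Psi'_k\|_\diamond\le2\kappa_kn^{-1/s}.$$

The remainder $\operatorname{Ad}V'_m-\operatorname{Ad}V_m-\sum_{k\in I}\Psi'_k$ thus has diamond norm at most $\epsilon+3\kappa n^{-1/s}\le2\epsilon$.

Apply Proposition 3.2 to $V_m,V'_m$ with $r=4n^2$ and $L=\lceil\kappa/\epsilon\rceil$. The error is at most $2\sqrt{2\epsilon+2\kappa/L}\le4\sqrt\epsilon$. Since $n\le2R^s$ and $L\le R$, the numbers of gates and ancillas are as stated. ∎

*Proof of Theorem 1.1.* The lower bound is in Proposition 3.1. For the upper bound, apply Proposition 3.3 with $\epsilon=\delta^2/16$ to decompositions whose cost approaches the infimum, and note that $3+5s=\frac{3+2p}{1-p}$. ∎

## 4 Applications to Area Laws

### 4.1 Entangling Power via Quasi-Norms

To a bipartite operator $O=\sum_iA_i\otimes B_i$ we attach two linear maps,

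$$\Phi_O(X)=\sum_iA_iXB_i^{\mathsf T},\qquad\Theta_O(\rho)=\sum_i(A_i\otimes\mathbb 1)\,\rho\,(\mathbb 1\otimes B_i).$$

Both depend only on $O$, and they do so linearly. The first computes the entangling power. The second will provide a decomposition in the sense of Definition 1.

Put $Q_p(O)=\|\Phi_O\|^p_{\mathrm{cb},p}$. Identify a vector of $A'A\otimes B'B$ with its coefficient matrix. Then Schmidt coefficients become singular values, product vectors become rank-one matrices, and $O$ acts as $\mathrm{id}\otimes\Phi_O$. For a unitary $U$ and the $k$-th cut it follows that

$$Q_{2\alpha}(U)=2^{(1-\alpha)E_\alpha^{(k)}(U)},\qquad0<\alpha\le\tfrac12 .\tag{8}$$

By Section 2.2, $Q_p$ is subadditive and is submultiplicative under tensor products of bipartite operators. It is at most 1 on $A\otimes B$ when $A$ and $B$ are contractions. Complex conjugation preserves columns, so Lemma 2.2 takes the form

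$$\|\Phi_O\|_{\mathrm{cb},p}=\min\Big\{\|t\|_s\ :\ O=\sum_it_iA_i\otimes B_i,\ \ t_i\geq0,\ \ (A_i),(B_i)\text{ columns}\Big\},\qquad\frac1s=\frac1p-1 .\tag{9}$$

To estimate $\Theta_O$ we need $(B_i^*)$, rather than $(B_i)$, to be a column. Arranging this costs $\frac12$ in the reciprocal index, which is the origin of the threshold $\frac13$.

**Lemma 4.1.** *Let $0<p<\frac23$, and define $q\in(0,1)$ by $\frac1q=\frac1p-\frac12$. Then $\|\Theta_O\|_{\mathrm{cb},q}\le\|\Phi_O\|_{\mathrm{cb},p}$.*

*Proof.* Normalize $\|\Phi_O\|_{\mathrm{cb},p}=1$ and take an optimal representation in (9), so that $\sum_it_i^s=1$. Put $a_i=A_i\otimes\mathbb 1$ and $b_i=t_i^{s/2}\,\mathbb 1\otimes B_i^*$. The family $(a_i)$ is a column. Each $B_i$ is a contraction, so

$$\sum_ib_i^*b_i=\sum_it_i^s\,\mathbb 1\otimes B_iB_i^*\le\mathbb 1,$$

and $(b_i)$ is a column too. Moreover,

$$\Theta_O(\rho)=\sum_it_i^{1-s/2}\,a_i\rho\,b_i^* .$$

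Define $s'$ by $\frac1{s'}=\frac1q-1=\frac1s-\frac12>0$. Then $1-\frac s2=\frac s{s'}$, so the new weights have $\ell_{s'}$ quasi-norm 1. The claim follows from Lemma 2.2(i). ∎

### 4.2 Circuits Below the Threshold

For a unitary $U$ on $N$ qubits, let $\Theta_k$ denote $\Theta_U$ for the $k$-th cut. At the two ends set $\Theta_0(\rho)=\rho U$ and $\Theta_N(\rho)=U\rho$.

**Lemma 4.2.** *The maps $\Psi_k(\rho)=(\Theta_k-\Theta_{k-1})(\rho U^*)$, for $1\le k\le N$, form a $0$-decomposition of $(\mathbb 1,U)$ with $m=0$. For $0<q\leq1$ its $q$-cost is at most $2N\max_{0\le k\le N}\|\Theta_k\|^q_{\mathrm{cb},q}$.*

*Proof.* The sum telescopes to $U\rho U^*-\rho$, and the cost bound follows from subadditivity. It remains to show that $\operatorname{tr}_k\circ\,\Theta_k=\operatorname{tr}_k\circ\,\Theta_{k-1}$.

Both sides are defined for arbitrary operators $U$ and are linear in $U$. We may therefore take $U=u_1\cdots u_N$, with $u_j$ acting on qubit $j$. Then

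$$\Theta_k(\rho)=u_kY,\qquad\Theta_{k-1}(\rho)=Yu_k,\qquad Y=u_1\cdots u_{k-1}\,\rho\,u_{k+1}\cdots u_N,$$

and $\operatorname{tr}_k(u_kY)=\operatorname{tr}_k(Yu_k)$. ∎

*Proof of Theorem 1.2(i).* By monotonicity of $E_\alpha$ we may assume $\frac15\le\alpha<\frac13$. Take $p=2\alpha$ in Lemma 4.1, so that $q=\frac{2\alpha}{1-\alpha}\in[\frac12,1)$. Since $\frac qp=\frac1{1-\alpha}$, equation (8) gives $\|\Theta_k\|^q_{\mathrm{cb},q}\le2^E$ for $1\leq k<N$. The same bound is trivial for $k=0,N$. Lemma 4.2 now yields

$$\mathsf W^0_{\frac{2\alpha}{1-\alpha}}(\mathbb 1,U)\le2N\,2^{E},\tag{10}$$

with no extra qubits.

Apply Proposition 3.3 with index $q$, $W=2N2^E$ and $\epsilon=\delta^2/16$. Then $R\le48(W/\delta)^2\le(W/\delta)^8$, and the parameter $s$ equals $\frac{2\alpha}{1-3\alpha}$. Both claimed bounds follow. ∎

The factorizations at different cuts are chosen independently of one another. In particular, the proof never needs a matrix product approximation of $U$.

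### 4.3 Hard Unitaries Above the Threshold

A unitary can destroy much more entanglement than it creates. We use this to hide a hard computation in a branch that is reached only after many Bell pairs have been destroyed.

*Proof of Theorem 1.2(ii).* By monotonicity we may assume $\frac13<\alpha<\frac12$. Put

$$p=2\alpha,\qquad\gamma=2^{1-3\alpha}<1,\qquad h=\Big\lceil\frac n{3\alpha-1}\Big\rceil,$$

where $n\ge1$ will be chosen at the end. Note that $\gamma^h2^n\le1$.

**Construction.** Arrange $2h+n$ qubits in the order

$$l_1,\dots,l_h,\quad z_1,\dots,z_n,\quad r_h,\dots,r_1 ,$$

and call $(l_j,r_j)$ the $j$-th pair. Let $\phi=(|00\rangle+|11\rangle)/\sqrt2$, and fix a two-qubit unitary $\beta$ with $\beta\phi=|00\rangle$. Set

$$e=|00\rangle\langle\phi|,\qquad e^\perp=\beta\,(\mathbb 1-|\phi\rangle\langle\phi|),$$

and write $e_j,e_j^\perp$ for these operators on the $j$-th pair. Given a diagonal $\pm1$ matrix $G$ on $z_1,\dots,z_n$, define

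$$U_{h+1}=G,\qquad U_j=e_j\otimes U_{j+1}+e_j^\perp\otimes\mathbb 1\quad(j=h,\dots,1),\qquad U^G=U_1 .$$

Each $U_j$ is unitary, because it applies $U_{j+1}$ controlled on the $j$-th pair being in the state $\phi$ and then applies $\beta$ to that pair.

**Entangling power.** Consider a cut that splits a pair. We have

$$e=2^{-1/2}\sum_{i=0}^1|0\rangle\langle i|\otimes|0\rangle\langle i|,$$

and $(|0\rangle\langle i|)_i$ is a column. Hence (9) gives

$$Q_p(e)\le2^{p/s-p/2}=2^{1-3p/2}=\gamma .$$

Expanding in matrix units on one qubit gives $Q_p(e^\perp)\le4$. Expanding $G$ in the computational basis on one side gives $Q_p(G)\le2^n$ across any cut.

Now fix a cut of the chain. It splits exactly the pairs $1,\dots,j$ for some $j\le h$. For $i\le j$ we obtain

$$Q_p(U_i)\le\gamma\,Q_p(U_{i+1})+4 .$$

If the cut lies between two of the central qubits, then $j=h$ and $\gamma^hQ_p(G)\le1$. Otherwise $U_{j+1}$ acts on one side only, so $Q_p(U_{j+1})\le1$. In both cases

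$$Q_p(U^G)\le1+\frac4{1-\gamma}.$$

By (8), $E_\alpha(U^G)\le K_\alpha:=\frac1{1-\alpha}\log\big(1+\frac4{1-\gamma}\big)$, for every $n$ and $G$.

**Complexity.** For every vector $\xi$ of the central qubits,

$$U^G(\phi^{\otimes h}\otimes\xi)=|00\rangle^{\otimes h}\otimes G\xi .$$

The $2^{2^n}$ unitaries $U^G$ are therefore at pairwise distance 2. Given $N$, take the largest $n$ with $2h+n\le N$, and append idle qubits at the end of the chain. This does not change the entangling power. Since $n=\Omega(N)$ for fixed $\alpha$, Lemma 2.1 completes the proof. ∎

### 4.4 Diagonal Unitaries

*Proof of Theorem 1.3.* For the upper bound we may assume $\frac14\le\alpha<\frac12$. Put $p=2\alpha$ and fix a cut.

The entries of a diagonal unitary $U$ form a matrix indexed by the basis states on the two sides. A rank decomposition of this matrix gives a shortest representation of $\Phi_U$ by diagonal operators. By Lemma 2.2(ii), the minimum in (9) is therefore attained with diagonal $A_i$ and $B_i$. Then $B_iB_i^*=B_i^*B_i$, so $(B_i^*)$ is a column. Lemma 2.2(i) and (8) give

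$$\|\Theta_U\|^p_{\mathrm{cb},p}\le Q_p(U)\le2^E .$$

Lemma 4.2 and Proposition 3.3 now apply as before, with index $p\ge\frac12$ and $s=\frac{2\alpha}{1-2\alpha}$.

For the lower bound let $n=\lfloor N/2\rfloor$, leaving the last qubit idle if $N$ is odd. For $T\subseteq\{0,1\}^n$ put

$$U^T=\mathbb 1-2\Pi,\qquad\Pi=\sum_{x\in T}|x,x\rangle\langle x,x| .$$

At every cut, one side contains a complete copy of $x$ and thus determines the other side. Up to the order of the two factors,

$$\Pi=\sum_z|z\rangle\langle z|\otimes\Pi_z$$

with mutually orthogonal projections $\Pi_z$. Both families are columns, so (9) with $p=1$ gives $Q_1(\Pi)\le1$. It follows that $Q_1(U^T)\le3$, and (8) gives $E_{1/2}(U^T)\le2\log3$. The $2^{2^n}$ unitaries $U^T$ are at pairwise distance 2, so Lemma 2.1 applies. ∎

## 5 Summary and Outlook

For every fixed $0<p<1$, the smoothed transport cost built from the completely bounded Schatten-$p$ quasi-norm is polynomially equivalent to circuit complexity, at quadratically related accuracies. The same family of quasi-norms computes the Rényi entangling power for $0<\alpha\le\frac12$. Inequality (10) connects the two and shows that an area law with $\alpha<\frac13$ implies small circuits. No larger threshold is possible.

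Three questions remain.

1. **The endpoint.** We do not know whether $E_{1/3}(U)=O(\log N)$ implies polynomial complexity. A positive answer would have to use unitarity in a new way. Indeed, by (9) the operator $|0^N\rangle\langle\chi|$ has $Q_{2/3}\le1$ across every cut, for every unit vector $\chi$.

2. **Two-sided area laws.** The unitaries of Section 4.3 have inverses with large entangling power. If both $U$ and $U^*$ are required to obey the area law, Theorems 1.2 and 1.3 place the threshold in $[\frac13,\frac12]$. Its value is open.

3. **Effective versions.** Our circuits are obtained from optimal factorizations, and we give no efficient procedure for finding these. Moreover, $\mathsf W_p^\epsilon$ is a non-convex infimum, so Theorem 1.1 does not by itself give new lower bounds for explicit unitaries.

## A Proofs Omitted from the Main Text

### A.1 The Factorization Lemma

*Proof of Lemma 2.2.* Given families $(a_i),(b_i)$ and unit vectors $\xi,\eta$, let $\mathbf a$ and $\mathbf b$ be the matrices whose $i$-th columns are $(\mathbb 1\otimes a_i)\xi$ and $(\mathbb 1\otimes b_i)\eta$.

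(i) We have $(\mathrm{id}\otimes\Phi)(\xi\eta^*)=\mathbf a\operatorname{diag}(t)\,\mathbf b^*$, with $\|\mathbf a\|_2\le1$ and $\|\mathbf b\|_2\le1$. Hölder's inequality with $\frac1p=\frac12+\frac1s+\frac12$ gives the claim.

(ii) The case $\Phi=0$ is trivial. Assume first that $p<1$, and normalize $\|\Phi\|_{\mathrm{cb},p}=1$. Take a shortest representation $\Phi(X)=\sum_{i=1}^na_iXb_i^*$. Both families are then linearly independent.

Let $\rho,\sigma$ be the marginals of $\xi,\eta$ on the input spaces. The Gram matrices are

$$G=\mathbf a^*\mathbf a=\big(\operatorname{Tr}\rho\,a_i^*a_j\big)_{ij},\qquad F=\mathbf b^*\mathbf b=\big(\operatorname{Tr}\sigma\,b_i^*b_j\big)_{ij}.$$

As $\rho,\sigma$ range over all states, these matrices range over compact convex sets $\mathcal G,\mathcal F$. The nonzero squared singular values of $\mathbf a\mathbf b^*$ are the nonzero eigenvalues of $GF$. Thus

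$$\max_{G\in\mathcal G,\ F\in\mathcal F}\varphi(G,F)=1,\qquad\varphi(G,F)=\operatorname{Tr}\big(F^{1/2}GF^{1/2}\big)^{p/2}.$$

Fix a maximizer $(G,F)$.

*The matrices $G$ and $F$ are invertible.* By linear independence, the maximally mixed states give $G_0,F_0\ge\mu\mathbb 1$ for some $\mu>0$. Put $G_\tau=(1-\tau)G+\tau G_0$, and define $F_\tau$ in the same way. The ordered eigenvalues of a product of two positive matrices are monotone in each factor, so

$$\lambda_j(G_\tau F_\tau)\ge\max\big\{(1-\tau)^2\lambda_j(GF),\ \tau^2\mu^2\big\}.$$

If $GF$ were singular, this would give $\varphi(G_\tau,F_\tau)\ge(1-\tau)^p+(\tau\mu)^p$. Because $p<1$, the right side exceeds 1 for small $\tau>0$, a contradiction.

*Change of basis.* For an invertible $n\times n$ matrix $w$, replace $a_j$ by $\sum_ia_iw_{ij}$ and $b_j$ by $\sum_ib_i\big((w^*)^{-1}\big)_{ij}$. This leaves $\Phi$ unchanged. It sends $G$ to $w^*Gw$ and $F$ to $w^{-1}F(w^*)^{-1}$.

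Write $G^{1/2}FG^{1/2}=v\Lambda^2v^*$, with $v$ unitary and $\Lambda=\operatorname{diag}(\lambda_i)>0$, and take $w=G^{-1/2}v\Lambda^{1/2}$. After this change we have $G=F=\Lambda$ and $\sum_i\lambda_i^p=1$.

*First-order condition.* For every $G'\in\mathcal G$, maximality gives

$$0\ge\frac{d}{d\tau}\Big|_{\tau=0}\varphi\big(\Lambda+\tau(G'-\Lambda),\Lambda\big)=\frac p2\big(\operatorname{Tr}\Lambda^{p-1}G'-1\big).$$

Since this holds for every state $\rho$, we obtain $\sum_i\lambda_i^{p-1}a_i^*a_i\le\mathbb 1$. The same argument applies to the $b_i$. Hence $(\lambda_i^{(p-1)/2}a_i)$ and $(\lambda_i^{(p-1)/2}b_i)$ are columns. They give a representation (3) with $t_i=\lambda_i^{1-p}$, and $\sum_it_i^s=\sum_i\lambda_i^p=1$.

Finally, to treat $p=1$, take a sequence of indices $p\uparrow1$. By (2), the representations just constructed have $\|t\|_\infty\le n^{1/p-1}\|\Phi\|_\diamond$. Their columns lie in a compact set, so a subsequence converges to a representation with $\|t\|_\infty\le\|\Phi\|_\diamond$. Equality follows from (i). ∎

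### A.2 Counting Circuits

*Proof of Lemma 2.1.* Let $g$ be the largest value of $\mathsf C_{1/2}$ in the family. Then $g\ge1$, and we may assume $g\le2^n$. After deleting unused ancillas and adding identity gates, each unitary in the family has a circuit with exactly $g$ gates on $N+2g$ qubits.

Replace every gate by a nearest element of a $\frac1{4g}$-net of the two-qubit unitaries. Such a net can be chosen with $(2g)^{O(1)}$ elements. The error increases to at most $\frac34$, so distinct unitaries of the family receive distinct circuits. Consequently

$$2^{2^n}\le\big((N+2g)^2(2g)^{O(1)}\big)^g\le2^{O(Ng)},$$

which gives $g=\Omega(2^n/N)$. ∎
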